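\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hd}{\widehat{\delta}}
\newcommand{\tb}{\widetilde{b}}

\begin{document}

\title{The vector $\eps$-algorithm as a regularization method for ill-posed linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wynn's vector $\eps$-algorithm is shown to be an order-optimal regularization
method when it is applied to Riley's iteration for a self-adjoint positive
semidefinite operator, or to iterated Tikhonov regularization for an arbitrary
bounded operator, and is stopped when the extrapolated residual falls below a
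fixed multiple $\tau>1$ of the noise level. Along columns, diagonals and
staircases of the $\eps$-table, the error is at most a constant, depending only
on $\tau$, times the standard error bound of the basic iteration at its best
stopping index. Under H\"older source conditions, the number of terms used on
the diagonal has the order known for conjugate gradients. An example shows that
the usual discrepancy principle, applied to the extrapolated Riley iterates, can
fail. All results are for real Hilbert spaces and exact arithmetic.
\end{abstract}

\section{Introduction}

We are concerned with an ill-conditioned or ill-posed linear equation
\begin{equation}
Ax=b, \label{pr}
\end{equation}
where $A$ is a real matrix or a bounded operator between real Hilbert spaces.
In place of $b$ we know a vector $\tb$ and a number $\delta>0$ such that
$\|\tb-b\|\le\delta$. Assume at first that $A$ is self-adjoint and positive
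semidefinite, and put $Z=(A+\lambda I)^{-1}$ with $\lambda>0$. Riley \cite{Ri}
proposed to refine the regularized solution $Z\tb$ by the recursion
\begin{equation}
s_{n+1}=s_n+Z(\tb-As_n),\qquad s_0=0. \label{riley}
\end{equation}
Since $\|\lambda Z\|\le1$, its error satisfies
\begin{equation}
\|s_m-x\|\le\|(\lambda Z)^mx\|+m\delta/\lambda . \label{basic}
\end{equation}
The index that balances the two terms is large when $A+\lambda I$ is well
conditioned and the noise is small, so that the method is slow.

Brezinski, Novati and Redivo-Zaglia \cite{BNR} removed this slowness by running
the Arnoldi process on $Z$, and on its Tikhonov analogue for noisy data. They
observed that the accuracy was rarely worse than that of other solvers, and that
it held up over a wide range of $\lambda$. They also mention a second remedy,
which uses nothing but the iterates: to extrapolate the sequence (\ref{riley}).
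Extrapolation methods have been tried on ill-posed problems in several forms
\cite{BRRS,JRS,GK}. There is, however, a basic objection. An extrapolation method
aims at the limit of the sequence, and with noisy data this limit is useless or
does not exist. One needs to know whether the method passes through good
approximations on its way, and how to recognize them.

We answer this question for the vector $\eps$-algorithm of Wynn \cite{Wy}. The
stopping rule is to \emph{extrapolate the residuals}, and to stop when the result
has norm at most $\tau\delta$, with $\tau>1$. For (\ref{riley}) this norm can be
read from the odd columns of the $\eps$-table, which are normally discarded. We
prove that the selected entry satisfies
\begin{equation}
\|\eps_{2k}^{(n)}-x\|\le C_\tau\inf_{m\ge1}
\Bigl(\|(\lambda Z)^mx\|+m\delta/\lambda\Bigr), \label{main}
\end{equation}
where $C_\tau$ depends on $\tau$ alone. Thus the best value of (\ref{basic}) is
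attained, up to a constant, for every solution and every $\lambda$. Under any
H\"older source condition this gives the optimal order of accuracy, uniformly for
all $\lambda$ above a threshold. On the diagonal of the table the number of terms
is then of the order of the square root of the worst-case number for
(\ref{riley}), or smaller. The same holds for an arbitrary bounded $A$ if
(\ref{riley}) is replaced by iterated Tikhonov regularization.

Historically, the model for such a result is Nemirovskii's theorem on conjugate
gradients \cite{Ne}; see \cite{Ha} and \cite[Chapter 7]{EHN}. It was carried over
to rational Krylov spaces by Grimm \cite{Gr} and, recently, by Kindermann
\cite{Ki}. The methods treated there minimize a norm, and their residual
polynomials have real zeros. The vector $\eps$-algorithm is not defined by a
minimization, and its residual polynomials have in general no real zeros. For
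this algorithm one knows finite termination \cite{Mc}, the connection with
vector Pad\'e approximants \cite{GM}, convergence theorems for a fixed column
\cite{GS}, and an interpretation as a Krylov method \cite{SG}; see \cite{Jb} for
a recent survey. We know of no earlier regularization theorem for it.

Our proof writes the residual polynomial as an average of polynomials with real
zeros. The zeros follow the law of a $\beta=4$ ensemble of random matrix theory.
The algebra behind this is known in substance. Vector Pad\'e denominators are
Pfaffians \cite{GBW}, they are related to skew-orthogonal polynomials
\cite{CHHL}, and the latter are averages of characteristic polynomials \cite{Ey}.
The positive dependence of ordered eigenvalues is also classical \cite{DH,KR}.
The new step is to use this dependence to pass from the stopping rule to a bound
on the amplification of the noise. The splitting of the error into two spectral
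parts follows \cite{Ne}. Our stopping rule is analogous to the one by which Hanke
\cite[Chapter 4]{Ha} replaced the discrepancy principle for the minimal error
method.

The plan is the following. Section \ref{s2} describes the method and Section
\ref{s3} gives a representation of the $\eps$-table. The bound (\ref{main}) is
proved in Section \ref{s4}. Section \ref{s5} deals with $\lambda$ and with the
number of terms. Section \ref{s6} shows that the usual discrepancy principle
cannot replace our rule. Section \ref{s7} treats Tikhonov regularization.

\section{The vector $\eps$-algorithm for Riley's iterates}
\label{s2}

For a nonzero vector $v$ put $v^{-1}=v/\|v\|^2$. The $\eps$-table of a sequence
$s=(s_n)_{n\ge0}$ is defined by
\begin{equation}
\eps_{-1}^{(n)}=0,\quad \eps_0^{(n)}=s_n,\quad
\eps_{j+1}^{(n)}=\eps_{j-1}^{(n+1)}+
\bigl(\eps_j^{(n+1)}-\eps_j^{(n)}\bigr)^{-1}. \label{wynn}
\end{equation}
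We write $\eps_j^{(n)}(s)$ when the sequence has to be shown. The even columns
commute with translations, with multiplication by nonzero scalars and with linear
isometries.

A \emph{path} is an infinite sequence of pairs $(k,n)$ of nonnegative integers
which starts at $(0,0)$, and in which $(k,n)$ is followed by one of
\[
(k,n+1),\qquad (k+1,n),\qquad (k+1,n-1).
\]
This includes the diagonal $n=0$ and the staircase
$(0,0),(0,1),(1,0),(1,1),\ldots$. It also includes the common practice of moving
to a fixed column and then staying in it.

\medskip
\noindent\textbf{Algorithm 1.} Choose $\lambda>0$, $\tau>1$ and a path.
\begin{enumerate}
\item Generate, as they are needed, the iterates (\ref{riley}) and the residuals
$r_n=\tb-As_{n+1}$.
\item Follow the path up to the first pair $(k,n)$ such that
\begin{equation}
\|\eps_{2k}^{(n)}(r)\|\le\tau\delta. \label{stop}
\end{equation}
\item Return $x_k^{(n)}:=\eps_{2k}^{(n)}(s)$.
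\end{enumerate}
This takes $n+2k+1$ solves with $A+\lambda I$. Note that $\eps_{2k}^{(n)}(r)$ is
not the residual of $x_k^{(n)}$. We shall see in Remark \ref{odd} that one table
is enough.

In order to cover Tikhonov regularization with the same proofs, we work in the
following setting. The operator $B$ is self-adjoint on a real Hilbert space,
$0\le B\le I$, and $T=I-B$ is injective. For a number $0<\theta\le1$, a level
$\hd>0$ and vectors $x,y$, we assume that
\begin{equation}
\|y-B^\theta x\|\le\hd,\qquad s_0=0,\qquad s_{n+1}-s_n=B^{1-\theta}T^ny,
\label{model}
\end{equation}
with $B^0=I$. We denote by $D_k^{(n)}$ the norm of the entry $\eps_{2k}^{(n)}$ of
the sequence $(T^ny)_{n\ge0}$. The stopping rule is
\begin{equation}
D_k^{(n)}\le\tau\hd. \label{stop2}
\end{equation}
For Riley's iteration we take
\begin{equation}
\theta=1,\quad B=AZ,\quad T=\lambda Z,\quad y=Z\tb,\quad \hd=\delta/\lambda .
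\label{dict}
\end{equation}
Then $r_n=\lambda T^ny$, so that (\ref{stop}) and (\ref{stop2}) coincide.

\section{Representation of the $\eps$-table}
\label{s3}

The spectral variable of $B$ is denoted by $t$, and $u=1-t$. By $\Pi_j$ we mean
the real polynomials of degree at most $j$, with $\Pi_{-1}=\{0\}$. For a finite
positive measure $\nu$ on $[0,1]$ we set $W_0(\nu)=1$ and
\begin{equation}
W_k(\nu)=\int_{t_1<\cdots<t_k}\ \prod_{i<j}(t_j-t_i)^4\,
d\nu(t_1)\cdots d\nu(t_k). \label{W}
\end{equation}
This number is positive if and only if the support of $\nu$ has at least $k$
points. We define $P_k[\nu]\in\Pi_{2k}$ by
\[
P_k[\nu](a)=W_k\bigl((t-a)^2\nu\bigr).
\]
Its coefficient of degree $2k$ is $W_k(\nu)$, and its values at $0$ and $1$ are
$W_k(t^2\nu)$ and $W_k(u^2\nu)$. We also use the skew-symmetric form
$[f,g]_\nu=\int(f'g-fg')\,d\nu$. For polynomials $f,g,v$ it satisfies
\begin{equation}
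[tf,f]_\nu=\int f^2d\nu,\qquad [vf,vg]_\nu=[f,g]_{v^2\nu}. \label{form}
\end{equation}

\begin{lemma}\label{lrep}
For $a\in\mathbb{R}$ and $f\in\Pi_{2k+1}$,
\begin{equation}
\bigl[(t-a)P_k[(t-a)^2\nu],\,f\bigr]_\nu=W_{k+1}(\nu)f(a). \label{rep}
\end{equation}
Moreover $[P_k[\nu],f]_\nu=0$ for $f\in\Pi_{2k}$, and
\begin{equation}
\int P_k[\nu]^2d\nu=W_k(\nu)W_{k+1}(\nu),\qquad
\int P_k[t^2\nu]^2d\nu=W_k(t^4\nu)W_{k+1}(\nu). \label{norms}
\end{equation}
\end{lemma}

\begin{proof}
For points $t_0,\ldots,t_k$ put $\ell_j(t)=\prod_{i\ne j}(t-t_i)$. If the points
are distinct, Hermite's interpolation formula gives $f(a)=\sum_{j=0}^kh_j$, where
\[
h_j=\ell_j(a)^2\Bigl((f/\ell_j^2)(t_j)+(a-t_j)(f/\ell_j^2)'(t_j)\Bigr).
\]
Let $g(t)=(t-a)\ell_0(a)^2\ell_0(t)^2$. Then $(g'f-gf')(t_0)=\ell_0(t_0)^4h_0$ for
distinct points, while $(g'f-gf')(t_0)=0$ if $t_0$ is one of $t_1,\ldots,t_k$.
Hence the left-hand side of (\ref{rep}) is
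\[
\frac1{k!}\int h_0\prod_{0\le i<j\le k}(t_j-t_i)^4\,d\nu(t_0)\cdots d\nu(t_k),
\]
the integral being over distinct points. By symmetry we may replace $h_0$ by
$f(a)/(k+1)$, which proves (\ref{rep}).

Comparing the coefficients of $a^{2k+1}$ in (\ref{rep}), we see that
$[f,P_k[\nu]]_\nu$ is $W_{k+1}(\nu)$ times the coefficient of $t^{2k+1}$ in $f$.
This gives the orthogonality and, with $f=tP_k[\nu]$, the first identity in
(\ref{norms}). The second one is (\ref{rep}) with $a=0$ and $f=P_k[t^2\nu]$.
\end{proof}

Whenever the denominators are positive we put
\[
\gamma_k[\nu]=\frac{P_k[\nu]}{W_k(t^2\nu)},\qquad
K_k[\nu]=\frac{t\,P_k[t^2\nu]}{W_{k+1}(\nu)},\qquad K_{-1}[\nu]=0 .
\]
Thus $\gamma_k[\nu](0)=1$.

\begin{theorem}\label{ttable}
Let $s_{n+1}-s_n=T^nc$, and let $\omega_n$ be the spectral measure of $T^nc$ with
respect to $B$. Let $d\le\infty$ be the number of points of the support of
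$\omega_0$ in $(0,1)$. For every finite $k\le d$, the columns of (\ref{wynn}) up
to $2k$ are computed without division by zero, and
\begin{equation}
\eps_{2k}^{(n)}=s_n+\Bigl(\frac{1-\gamma_k[\omega_n]}{t}\Bigr)(B)\,T^nc .
\label{even}
\end{equation}
If also $W_{k+1}(\omega_0)>0$, in particular if $k<d$, the next column exists and
\begin{equation}
\eps_{2k+1}^{(n)}=\Bigl(\frac{K_k[\omega_n]}{t}\Bigr)(B)\,T^nc . \label{oddf}
\end{equation}
\end{theorem}

\begin{proof}
We have $\omega_n=u^{2n}\omega_0$, and there is no mass at $1$ because $T$ is
injective. So the right-hand sides are well defined, and they are correct for the
columns $-1$ and $0$. We show that they satisfy the recursion (\ref{wynn}). We
may take $n=0$, and we write $\nu=\omega_0$.

When (\ref{even}) and (\ref{oddf}) are inserted, the differences
$\eps_j^{(1)}-\eps_j^{(0)}$ and $\eps_{j+1}^{(0)}-\eps_{j-1}^{(1)}$ take the form
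$f(B)c$ and $g(B)c$, with polynomials $f$ and $g$. It is enough to prove that $f$
and $g$ are linearly dependent and that $[tg,f]_\nu=1$. Indeed, (\ref{form}) then
gives $\int fg\,d\nu=1$, so that $f(B)c\ne0$ and $g(B)c=(f(B)c)^{-1}$.

Let $j$ be $2k$ or $2k+1$; in both cases $W_{k+1}(\nu)>0$. Put $R=uP_k[u^2\nu]$.
By (\ref{rep}),
\begin{equation}
[K_k[\nu],h]_\nu=h(0),\qquad [R,h]_\nu=-W_{k+1}(\nu)h(1),\qquad h\in\Pi_{2k+1}.
\label{KR}
\end{equation}
Formula (\ref{rep}) also shows that the form is nondegenerate on $\Pi_{2k+1}$.
Hence, inside $\Pi_{2k+1}$, the skew-orthogonal complement of $u\Pi_{2k}$ is
spanned by $R$, and that of $u\Pi_{2k-1}$ by $R$ and $P_k[\nu]$.

For $j=2k$ we find
\[
tf=\gamma_k[\nu]-u\gamma_k[u^2\nu],\qquad tg=K_k[\nu]-uK_{k-1}[u^2\nu].
\]
The first polynomial is a combination of $R$ and $P_k[\nu]$. So is the second,
because $[tg,uh]_\nu=h(0)-h(0)=0$ for $h\in\Pi_{2k-1}$. Both vanish at $0$ and
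$P_k[\nu]$ does not, so they are linearly dependent. Write
$tg=\alpha R+\beta P_k[\nu]$. The coefficients of $t^{2k+1}$ give
$-\alpha W_k(u^2\nu)=W_k(t^2\nu)/W_{k+1}(\nu)$. Since $f\in\Pi_{2k}$ and
$f(1)=W_k(u^2\nu)/W_k(t^2\nu)$, we get
$[tg,f]_\nu=-\alpha W_{k+1}(\nu)f(1)=1$.

For $j=2k+1$, with $k+1\le d$, we find
\[
tf=uK_k[u^2\nu]-K_k[\nu],\qquad tg=\frac{R}{W_k(t^2u^2\nu)}-\gamma_{k+1}[\nu].
\]
Here $tf\in\Pi_{2k+2}$ is skew-orthogonal to $u\Pi_{2k}$. The polynomial
$\gamma_{k+1}[\nu]$ has exact degree $2k+2$ and is skew-orthogonal to
$\Pi_{2k+2}$. Subtracting a multiple of it, we see that $tf$ is a combination of
$R$ and $\gamma_{k+1}[\nu]$, as is $tg$. Both vanish at $0$, so they are again
linearly dependent. Finally $f\in\Pi_{2k+1}$ and
$f(1)=-W_k(t^2u^2\nu)/W_{k+1}(\nu)$, and (\ref{KR}) gives $[tg,f]_\nu=1$.
\end{proof}

If $W_k(\nu)>0$, the integrand of (\ref{W}) divided by $W_k(\nu)$ defines a
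probability $\Prob_k^\nu$ on the configurations $t_1<\cdots<t_k$. We denote the
expectation by $\E_k^\nu$, and associate with a configuration
\[
\pi(t)=\prod_{i=1}^k\Bigl(1-\frac t{t_i}\Bigr),\qquad
\pi_+(t)=\prod_{i=1}^k\Bigl(1-\frac t{t_i}\Bigr)_+,\qquad
S=\sum_{i=1}^k\frac1{t_i}.
\]
Here $a_+=\max(a,0)$, and $S=\infty$ if $t_1=0$. The functions $\pi$ and $\pi_+$
are used only when $t_1>0$. If $\nu$ has no mass at $0$, then by definition
\begin{equation}
\gamma_k[\nu](t)=\E_k^{t^2\nu}\,\pi(t)^2 . \label{avg}
\end{equation}
For any $\nu$ with $W_k(t^4\nu)>0$ we have
\begin{equation}
\Lambda_k(\nu):=\frac{W_{k+1}(\nu)}{W_k(t^4\nu)}
=\int\gamma_k[t^2\nu]^2\,d\nu=\E_k^{t^4\nu}\int\pi_+^4\,d\nu . \label{Lam}
\end{equation}
The first equality is (\ref{norms}). The second one is obtained by singling out
the smallest point in the integral $W_{k+1}(\nu)$. It will play the role that
Nemirovskii's estimate by the smallest Ritz value plays for conjugate gradients.

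From now on $\nu_n=u^{2n}\nu_0$ is the spectral measure of $T^ny$, and $d$ is the
number of points of its support in $(0,1)$. We apply Theorem \ref{ttable} with
$c=-By$ and with $c=B^{1-\theta}y$. For $k\le d$ this gives
\begin{equation}
\bigl(D_k^{(n)}\bigr)^2=\Lambda_k(\nu_n),\qquad
x_k^{(n)}=\Bigl(\frac{1-u^n\gamma_k[t^{2-2\theta}\nu_n]}{t^\theta}\Bigr)(B)\,y .
\label{Dx}
\end{equation}

\begin{remark}\label{odd}\rm
For Riley's iteration, (\ref{oddf}) and (\ref{norms}) give
$\|\eps_{2k+1}^{(n)}(s)\|=1/D_k^{(n)}$ if $D_k^{(n)}>0$. If $D_k^{(n)}=0$, then
$\nu_0$ consists of $k$ atoms in $(0,1)$, the polynomial (\ref{avg}) vanishes on
them, and column $2k$ is constant. Reading a division by zero as an infinite
norm, we can therefore write (\ref{stop}) as
\[
\|\eps_{2k+1}^{(n)}(s)\|\ge\frac{\lambda}{\tau\delta}.
\]
\end{remark}

\section{Error analysis}
\label{s4}

The two formulas in (\ref{Dx}) involve different measures. To compare them we use
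the following classical inequality.

\begin{theorem}[\cite{FKG,KR}]
Let $\nu$ be a finite measure on an interval $J$, and let $\phi\ge0$ be a
probability density on $J^k$ with respect to $\nu\otimes\cdots\otimes\nu$. Assume
that $\phi(\mathbf s\vee\mathbf t)\phi(\mathbf s\wedge\mathbf t)\ge
\phi(\mathbf s)\phi(\mathbf t)$, where the maximum and the minimum are taken
componentwise. Then any two bounded Borel functions that are nondecreasing in each
variable have nonnegative covariance.
\end{theorem}

The function $a\mapsto a_+^4$ is log-concave. Hence each factor $(t_j-t_i)_+^4$
satisfies the lattice condition, and so does the density of $\Prob_k^\nu$. Now
$\E_k^{v\nu}F=\E_k^\nu(F\prod v(t_i))/\E_k^\nu\prod v(t_i)$. For bounded $F$ and
bounded $v\ge0$ with $W_k(v\nu)>0$, we thus obtain
\begin{equation}
\E_k^{v\nu}F\ge\E_k^\nu F\qquad\text{if $v$ and $F$ are nondecreasing.}
\label{tilt}
\end{equation}
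The inequality is reversed if one of $v$, $F$ is nondecreasing and the other is
nonincreasing.

\begin{lemma}\label{lmon}
For $k\le d$ we have $D_k^{(n+1)}\le D_k^{(n)}$ and, if $k\ge1$,
$D_k^{(n)}\le D_{k-1}^{(n+2)}$. On every path the rule (\ref{stop2}) is met after
finitely many steps, at a pair with $k\le d$. If $k\ge1$ at this pair, then
$D_{k-1}^{(n)}>\tau\hd$.
\end{lemma}

\begin{proof}
Let $v$ be nonincreasing, with $0\le v\le1$. The integral $\int\pi_+^4d\nu$ is a
nondecreasing function of each $t_i$. By (\ref{Lam}) and the reversed form of
(\ref{tilt}),
\begin{equation}
W_{k+1}(v\nu)\le\Lambda_k(\nu)\,W_k(t^4v\nu). \label{mono}
\end{equation}
If $W_k(t^4v\nu)=0$, both sides vanish. The choice $v=u^2$ gives the first claim.

For $0<a<1$ write $(a-t)_+^4=a^4v_au^4$. The function $v_a=((1-t/a)_+/u)^4$ is
nonincreasing with values in $[0,1]$. Applying (\ref{mono}) to $u^4\nu$, with
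$k-1$ in place of $k$, we get
\[
W_k\bigl((a-t)_+^4\nu\bigr)\le
\Lambda_{k-1}(u^4\nu)\,a^4\,W_{k-1}\bigl(t^4(a-t)_+^4\nu\bigr).
\]
We take $\nu=\nu_n$ and integrate with respect to $d\nu(a)$, so that $a$ becomes
the largest point. The result is
$W_{k+1}(\nu)\le\Lambda_{k-1}(u^4\nu)W_k(t^4\nu)$, which is the second claim.

It follows that $D_k^{(n)}\le\|T^{n+2k}y\|$. Along a path $n+2k\to\infty$, so this
bound tends to $\nu_0(\{0\})^{1/2}$. The limit is at most $\hd$, because
$B^\theta x$ is orthogonal to $\ker B$. If $d<\infty$, then (\ref{Lam}) gives
$D_d^{(n)}=\nu_0(\{0\})^{1/2}\le\hd$. So the rule is met before $k$ exceeds $d$.
Finally, the pair preceding $(k,n)$ is $(k,n-1)$, $(k-1,n)$ or $(k-1,n+1)$. By the
two inequalities, the value of $D$ at each of them is at most $D_{k-1}^{(n)}$.
\end{proof}

We now fix
\[
p=\frac{\tau-1}{4\tau}\in\Bigl(0,\frac14\Bigr),\qquad L=\frac{e^2}{p}.
\]
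Let $M\ge1$ be any integer such that
\begin{equation}
\|T^My\|\le\frac{\tau+1}{2}\,\hd=(1-2p)\tau\hd, \label{M}
\end{equation}
and put $N=2M/p$. The next lemma says that, until the rule is met, the random
points stay away from the origin with probability at least $p$.

\begin{lemma}\label{ltail}
Assume (\ref{M}), $1\le k\le d$ and $D_{k-1}^{(n)}>\tau\hd$. Then
$\Prob_k^{\nu_n}(S\le N)\ge p$.
\end{lemma}

\begin{proof}
Write $\nu=\nu_n$ and single out the smallest point $t$, as in (\ref{Lam}). With
$\pi_+$ and $S$ on the right referring to the other $k-1$ points,
\[
\Prob_k^\nu(S>N)=\frac1{\Lambda_{k-1}(\nu)}\,\E_{k-1}^{t^4\nu}
\int\pi_+(t)^4\,\mathbf 1_{\{1/t+S>N\}}\,d\nu(t).
\]
Since $t_i\le1$, Bernoulli's inequality gives $(1-t/t_i)_+\le u^{1/t_i}$, and so
$\pi_+\le u^S$. If $t\ge2/N$, the indicator forces $S>N/2$, and the integrand is
at most $u^{2N}\le u^{2M}$. If $t<2/N$, the integrand is at most $1$, and
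$u^M\ge1-Mt\ge1-p$. In both cases it is at most $(1-p)^{-2}u^{2M}$. Therefore
\[
\Prob_k^\nu(S>N)\le\frac{\|T^My\|^2}{(1-p)^2\tau^2\hd^2}
\le\Bigl(\frac{1-2p}{1-p}\Bigr)^2\le1-p .
\]
\end{proof}

\begin{proposition}\label{perr}
Assume (\ref{M}), $n\le M$ and $k\le d$. If $k\ge1$, assume also that
$D_{k-1}^{(n)}>\tau\hd$. Then for any vector $x$, with $\xi=y-B^\theta x$,
\begin{equation}
\|x_k^{(n)}-x\|\le2L\|T^Mx\|+
N^\theta\Bigl((L+1)\|\xi\|+D_k^{(n)}+2\sqrt L\,\tau\hd\Bigr). \label{err}
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $B\ge hI$ for some $h>0$. Indeed, replace $T$ by $(1-h)T$ and
keep $x$ and $y$. The entries of both tables are continuous at $h=0$, since no
division by zero occurs. So the hypotheses hold for small $h$, and (\ref{err})
passes to the limit. (Lemma \ref{ltail} does not use the bound on $\xi$.)

Write $\nu=\nu_n$, and let $\E^*$ be the expectation for $k$ points and the
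measure $t^{4-2\theta}\nu$. By (\ref{avg}) and (\ref{Dx}),
\[
x_k^{(n)}=B^{-\theta}(I-\varphi(B))y,\qquad \varphi=u^n\gamma,\qquad
\gamma=\E^*\pi^2 .
\]

\emph{Step 1: a bound on $\gamma(-1/N)$.} Let $F=\prod_i(1+1/(Nt_i))^2$. This
function is nonincreasing, and $(1+S/N)^2\le F\le e^{2S/N}$. By (\ref{tilt}) with
$v=(t+1/N)^2$, and by Lemma \ref{ltail},
\[
\frac1{\E_k^{t^2\nu}F}=\frac{W_k(t^2\nu)}{W_k(v\nu)}
=\E_k^{v\nu}\frac1F\ge\E_k^\nu\frac1F\ge pe^{-2}=\frac1L .
\]
For $k=0$ this is trivial. The reversed form of (\ref{tilt}), with the weight
$t^{2-2\theta}$, gives $\E^*F\le\E_k^{t^2\nu}F$. Hence
\begin{equation}
\gamma(-1/N)=\E^*F\le L,\qquad \E^*S^2\le LN^2 . \label{mom}
\end{equation}

\emph{Step 2: the lower part of the spectrum.} Let $\mathcal P$ be the spectral
projector of $B$ for $[0,1/N]$. The polynomial $\gamma(-t)$ has nonnegative
coefficients and constant term $1$. So (\ref{mom}) gives
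$|1-\gamma(t)|\le(L-1)Nt$ on $[0,1/N]$. As $n\le N$, on this interval we have
\[
|\varphi|\le L,\qquad |1-\varphi|\le LNt\le L(Nt)^\theta,\qquad u^M\ge1-p/2 .
\]
From $x_k^{(n)}-x=-\varphi(B)x+B^{-\theta}(I-\varphi(B))\xi$ we obtain
\begin{equation}
\|\mathcal P(x_k^{(n)}-x)\|\le2L\|T^Mx\|+LN^\theta\|\xi\| . \label{low}
\end{equation}
We also note that $\nu([0,1/N])\le(1-p/2)^{-2}\|T^My\|^2\le\tau^2\hd^2$.

\emph{Step 3: the upper part of the spectrum.} We also have
$x_k^{(n)}-x=B^{-\theta}(\xi-\varphi(B)y)$, so that
\begin{equation}
\|(I-\mathcal P)(x_k^{(n)}-x)\|\le N^\theta\|\xi\|+\sqrt X,\qquad
X=\int_{t>1/N}\gamma^2t^{-2\theta}d\nu . \label{high}
\end{equation}
The identity (\ref{Lam}) for the measure $t^{-2\theta}\nu$ reads
$\int\gamma^2t^{-2\theta}d\nu=\int(\E^*\pi_+^4)\,t^{-2\theta}d\nu$. Therefore
\[
X=\int_{t>1/N}(\E^*\pi_+^4)\,t^{-2\theta}d\nu
+\int_{t\le1/N}(\E^*\pi_+^4-\gamma^2)\,t^{-2\theta}d\nu .
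\]
By (\ref{tilt}) with the weight $t^{2\theta}$, the first term is at most
\[
N^{2\theta}\,\E^*\int\pi_+^4d\nu\le N^{2\theta}\,\E_k^{t^4\nu}\int\pi_+^4d\nu
=N^{2\theta}\bigl(D_k^{(n)}\bigr)^2 .
\]
For the second term, observe that $\gamma\ge\E^*\pi_+^2\ge0$ and
$0\le1-\pi_+^2\le2tS$. Thus $\E^*\pi_+^4-\gamma^2$ does not exceed the variance of
$\pi_+^2$, and by (\ref{mom})
\[
\E^*\pi_+^4-\gamma^2\le\E^*(1-\pi_+^2)^2\le4L(Nt)^2\le4L(Nt)^{2\theta},
\qquad t\le1/N .
\]
So the second term is at most $4LN^{2\theta}\tau^2\hd^2$. Adding (\ref{low}) and
(\ref{high}) gives (\ref{err}).
\end{proof}

We can now state the main result.

\begin{theorem}\label{tmain}
In the setting (\ref{model}), let $\tau>1$ and choose any path. The rule
(\ref{stop2}) is met before any breakdown of the algorithm. At the first pair
$(k,n)$ where it is met,
\begin{equation}
\|x_k^{(n)}-x\|\le C_\tau\inf_{m\ge1}\bigl(\|T^mx\|+m^\theta\hd\bigr),\qquad
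C_\tau=30\,\tau\Bigl(\frac{4\tau}{\tau-1}\Bigr)^3 . \label{oracle}
\end{equation}
In particular, for every bounded self-adjoint positive semidefinite $A$, the
output of Algorithm 1 satisfies (\ref{main}). For fixed $\lambda$ it converges to
the minimal norm solution of (\ref{pr}) as $\delta\to0$, uniformly over the
admissible data.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{ttable} and Lemma \ref{lmon}. Fix an
integer $m\ge1$ and put
\begin{equation}
M=m+j,\qquad j=\Bigl\lfloor
\Bigl(\frac{2\|T^mx\|}{(\tau-1)\hd}\Bigr)^{1/\theta}\Bigr\rfloor . \label{Mdef}
\end{equation}
On $[0,1]$ we have $t^\theta u^j\le(tu^j)^\theta\le(j+1)^{-\theta}$. Hence
$\|T^MB^\theta x\|\le(\tau-1)\hd/2$, and (\ref{M}) holds.

If $k\ge1$, Lemma \ref{lmon} gives $\|T^ny\|\ge D_{k-1}^{(n)}>\tau\hd$, so $n<M$.
If $k=0$, then $n=0$ or $\|T^{n-1}y\|>\tau\hd$, so $n\le M$. Proposition
\ref{perr} therefore applies, with $\|\xi\|\le\hd$ and $D_k^{(n)}\le\tau\hd$. As
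$L>29$, we have $L+2+2\sqrt L\le2L$, and so
\[
\|x_k^{(n)}-x\|\le2L\bigl(\|T^mx\|+\tau N^\theta\hd\bigr).
\]
By (\ref{Mdef}),
\[
\tau N^\theta\hd\le\frac{2\tau}p\,(m^\theta+j^\theta)\hd
\le\frac{2\tau}p\,m^\theta\hd+\frac{\|T^mx\|}{p^2}.
\]
This proves (\ref{oracle}) with the constant $4e^2\tau/p^3\le C_\tau$. With
(\ref{dict}) it becomes (\ref{main}). If $x$ is orthogonal to $\ker B$, then
$T^mx\to0$, and the infimum tends to $0$ with $\hd$.
\end{proof}

We have made no attempt to reduce $C_\tau$. It does not depend on the operator,
the dimension, the solution, the shift or the path.

\section{The choice of $\lambda$}
\label{s5}

In this section $B=G(G+\lambda I)^{-1}$ and $\hd=\delta/\lambda^\theta$, where $G$
is bounded, self-adjoint and positive semidefinite. Riley's iteration is the case
$G=A$, $\theta=1$. We assume the source condition
\begin{equation}
x=G^\mu w,\qquad \|w\|\le\rho,\qquad \mu>0,\quad\rho>0, \label{source}
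\end{equation}
and put $\eta=(\delta/\rho)^{1/(\mu+\theta)}$. For an ill-posed problem, the best
order of accuracy that any method can guarantee under (\ref{source}) is
\begin{equation}
\delta/\eta^\theta=\rho\,\eta^\mu=
\rho^{\theta/(\mu+\theta)}\delta^{\mu/(\mu+\theta)}; \label{opt}
\end{equation}
see \cite[Chapter 3]{EHN}. We denote by $\alpha_l$ the smallest $\alpha\ge0$ such
that the spectrum of $G$ has at most $l$ points in $(\alpha,\infty)$. If $G$ is
compact, $\alpha_l$ does not exceed its $(l+1)$-th largest eigenvalue.

The following lemma replaces the minimum property of conjugate gradients.

\begin{lemma}\label{lpol}
Under the assumptions of Lemma \ref{ltail}, every $f\in\Pi_{k-1}$ with $f(0)=1$
satisfies
\[
p\,\tau^2\hd^2\le\int_{t\ge1/N}(Nt)^3f(t)^4\,d\nu_0(t).
\]
\end{lemma}

\begin{proof}
Let $g(t)=(Nt)^3f(t)^4\mathbf 1_{\{t\ge1/N\}}$. Lagrange's formula gives
$1=\sum_jc_jf(t_j)$, with $c_j=\prod_{i\ne j}t_i/(t_i-t_j)$. If $S\le N$, then all
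$t_j\ge1/N$, and by H\"older's inequality
\[
1\le\Bigl(\sum_j\frac1{Nt_j}\Bigr)^3\sum_jc_j^4g(t_j)\le\sum_jc_j^4g(t_j).
\]
We take the expectation $\E_k^{\nu_n}$ and use Lemma \ref{ltail}. The denominator
of $c_j^4$ cancels all the factors of the density that contain $t_j$. Hence
\[
p\le\frac{W_{k-1}(t^4\nu_n)}{W_k(\nu_n)}\int g\,d\nu_n
\le\frac1{\tau^2\hd^2}\int g\,d\nu_0 .
\]
\end{proof}

\begin{theorem}\label{trate}
Assume (\ref{source}). There is a constant $C$, depending only on $\tau$, $\mu$
and $\theta$, such that for every $\lambda>0$ and every path the stopping pair
satisfies
\begin{equation}
\|x_k^{(n)}-x\|\le\frac{C\,\delta}{\min(\lambda,\eta)^\theta} \label{rate}
\end{equation}
and
\begin{equation}
k\le C\,l\quad\text{for every integer $l\ge1$ with }
\min(\lambda,\alpha_l)\le l^2\eta . \label{count}
\end{equation}
In particular, the error has the optimal order (\ref{opt}) uniformly for
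$\lambda\ge\eta$.
\end{theorem}

\begin{proof}
Let $\kappa=\max(1,\lambda/\eta)$ and $m=\lceil\max(\mu,\kappa)\rceil$. Then
$\kappa\le m\le(\mu+2)\kappa$, and
\begin{equation}
x=\lambda^\mu B^\mu T^{-\mu}w,\qquad
\lambda^\mu\rho=(\lambda/\eta)^{\mu+\theta}\hd\le\kappa^{\mu+\theta}\hd .
\label{scal}
\end{equation}
Since $t^\mu u^{m-\mu}\le(\mu/m)^\mu$, we get
$\|T^mx\|\le\mu^\mu\kappa^\theta\hd$. As
$\kappa^\theta\hd=\delta/\min(\lambda,\eta)^\theta$, Theorem \ref{tmain} gives
(\ref{rate}).

For (\ref{count}) we may assume $k\ge1$. With this $m$, the number $M$ in
(\ref{Mdef}) satisfies $\kappa\le M\le N\le C_1\kappa$, where
$C_1=C_1(\tau,\mu,\theta)$. Put $t_*=\min(1,l^2/\kappa)$. The spectrum of $B$ has
at most $l$ points above $t_*$. Indeed, if $t_*<1$, then $\kappa=\lambda/\eta>l^2$,
so that $\alpha_l\le l^2\eta$ and $\alpha_l/(\alpha_l+\lambda)\le t_*$.

Let $i=\lceil l\sqrt{2C_1}\,\rceil$, let $\mathcal T_i$ be the Chebyshev polynomial
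of degree $i$, and define
\[
q(t)=\frac{1-\mathcal T_i(1-2t/t_*)}{2i^2t/t_*}
\prod_{\beta\in\sigma(B),\ \beta>t_*}\Bigl(1-\frac t\beta\Bigr).
\]
Then $q(0)=1$, $\deg(uq)\le i+l$, and $|tq(t)|\le t_*/i^2\le1/(2N)$ on the spectrum
$\sigma(B)$. Let $j$ be the least integer with $2j\ge\mu+3$ and
$2\cdot4^{-j}<\sqrt p$, and put $f=(uq)^j$. For $t\in\sigma(B)$ with $t\ge1/N$,
\[
(Nt)^{3/2}f(t)^2\le4^{-j}u^\mu(Nt)^{-\mu-\theta}\le4^{-j}.
\]
We write $y=\lambda^\mu B^{\mu+\theta}T^{-\mu}w+\xi$ and use (\ref{scal}) to find
\[
\Bigl(\int_{t\ge1/N}(Nt)^3f^4d\nu_0\Bigr)^{1/2}
\le4^{-j}\bigl(\lambda^\mu\rho N^{-\mu-\theta}+\hd\bigr)
\le2\cdot4^{-j}\hd<\sqrt p\,\tau\hd .
\]
By Lemma \ref{lpol}, $f$ cannot belong to $\Pi_{k-1}$. Thus
$k\le\deg f\le j(i+l)$, which is (\ref{count}).
\end{proof}

\begin{remark}\rm
Let $\lambda\ge\eta$. On the diagonal or the staircase at most $2k+2$ solves are
used, and (\ref{count}) gives $k=O(\sqrt{\lambda/\eta})$. The corresponding bound
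for the basic iteration is $O(\lambda/\eta)$. If $\alpha_l=O(l^{-a})$ with $a>0$,
then $k=O(\eta^{-1/(a+2)})$ as $\eta\to0$. If $\alpha_l$ decays geometrically,
then $k=O(\log(1/\eta))$. These are the orders known for conjugate gradients
\cite[Chapter 7]{EHN}. The last two bounds do not depend on $\lambda$. For such
spectra, overestimating $\lambda$ therefore spoils neither the accuracy nor these
bounds on the work. A similar robustness was observed in \cite{BNR} for the
rational Arnoldi methods.
\end{remark}

\section{Failure of the usual discrepancy principle}
\label{s6}

It would seem more natural to stop when $\|\tb-Ax_k^{(n)}\|\le\tau\delta$. For
Riley's iteration this does not give a regularization method.

\begin{proposition}
Let $\lambda=1$. There exist a bounded, injective, self-adjoint positive
semidefinite operator $A$ and a vector $x$ with the following property. For every
$\tau>1$ and every sufficiently small $\delta>0$ there are data $\tb_j$, with
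$\|\tb_j-Ax\|\le\delta$, whose extrapolated Riley iterates satisfy
\[
\lim_{j\to\infty}\ \inf\bigl\{\|x_k^{(0)}\|:\ k\ge0,\
\|\tb_j-Ax_k^{(0)}\|\le\tau\delta\bigr\}=\infty .
\]
Here the infimum of the empty set is $\infty$.
\end{proposition}

\begin{proof}
We work in $L^2(0,1)\oplus\ell^2$. Let $B$ be the multiplication by $z/2$ on the
first space. On the canonical basis of the second, let $Be_j=(z_j/2)e_j$, with
$z_j=1/(j+3)$, $j\ge1$. Take
\[
A=B(I-B)^{-1},\qquad x=2(1-z)\oplus0,\qquad
\tb_j=Ax+\frac\delta2(A+I)e_j .
\]
Since $\|A\|\le1$, these data are admissible, and $y=Bx+(\delta/2)e_j$. The
polynomials $\gamma_k$ are covariant under scaling, so we use the variable $z=2t$.
The spectral measure $\nu$ of $y$ is then the sum of $d\chi=z^2(1-z)^2dz$ and a
mass $\delta^2/4$ at $z_j$. By (\ref{Dx}) and (\ref{norms}),
\[
\|\tb_j-Ax_k^{(0)}\|^2\ge\|y-Bx_k^{(0)}\|^2=\int\gamma_k[\nu]^2d\nu
=\frac{W_{k+1}(\nu)W_k(\nu)}{W_k(z^2\nu)^2}.
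\]
We have $W_k(\nu)\ge W_k(\chi)$ and
$W_{k+1}(\nu)=W_{k+1}(\chi)+(\delta^2/4)W_k((z-z_j)^4\chi)$. For fixed $k$ it
follows that
\[
\liminf_{j\to\infty}\|\tb_j-Ax_k^{(0)}\|^2\ge h_k+\frac{\delta^2}4V_k,\qquad
V_k=\frac{W_k(z^4\chi)W_k(\chi)}{W_k(z^2\chi)^2},
\]
where $h_k>0$ does not depend on $\delta$. By Selberg's integral \cite{FW},
$W_k(z^a\chi)$ equals $\prod_{i=0}^{k-1}\Gamma(a+2i+3)/\Gamma(a+2k+2i+4)$, up to a
factor independent of $a\ge0$. Hence
\[
V_k=\frac{(2k+3)(2k+4)^2(2k+5)}{12(4k+4)(4k+5)}\longrightarrow\infty .
\]
For $\delta$ small enough we thus have $h_k+\delta^2V_k/4>\tau^2\delta^2$ for all
$k$. So the least index $k$ satisfying the discrepancy inequality tends to
infinity with $j$.

The component of $x_k^{(0)}$ along $e_j$ is $\delta(1-\gamma_k[\nu](z_j))/z_j$.
Moreover
\[
\gamma_k[\nu](z_j)=\frac{W_k((z-z_j)^2\chi)}{W_k(z^2\nu)}\le\gamma_k[\chi](z_j).
\]
Let $r=2k+2$ and $\varrho=r(r+1)$, and let $\mathcal L_r$ be the Legendre
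polynomial. We claim that $\gamma_k[\chi]$ equals
\[
g(z)=\frac{1-\mathcal L_r(1-2z)}{\varrho\,z(1-z)} .
\]
Indeed, $g\in\Pi_{2k}$ and $g(0)=1$. For $f\in\Pi_{2k}$, (\ref{form}) and an
integration by parts give
\[
[g,f]_\chi=-\frac2\varrho\int_0^1\bigl(1-\mathcal L_r(1-2z)\bigr)
\bigl(z(1-z)f\bigr)'\,dz=0 .
\]
These properties determine $g$, because the form is nondegenerate on
$\Pi_{2k-1}$.

Now let $0<z\le1/4$ and $k\ge1$. If $\varrho z\ge4$, then $g(z)\le2/3$. If
$\varrho z\le4$, we use
\[
(1-z)g(z)=\frac1\varrho\sum_{i=1}^r(-1)^{i-1}\binom ri\binom{r+i}iz^{i-1}
=1-\frac{\varrho-2}4z+\cdots .
\]
From the second term on, the ratio of consecutive absolute values is at most
$\varrho z/9\le4/9$. So $(1-z)g(z)\le1-5(\varrho-2)z/36$. Altogether
\[
\frac{1-g(z_j)}{z_j}\ge\min\Bigl(\frac1{3z_j},\ \frac{5(\varrho-2)}{36}-1\Bigr),
\]
and this tends to infinity when $j$ and $k$ do.
\end{proof}

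\section{Extension to Tikhonov regularization}
\label{s7}

Let now $A:\mathcal X\to\mathcal Y$ be any bounded operator between real Hilbert
spaces. As in \cite{BNR}, let $H$ be a regularization operator, which we assume
bounded with a bounded inverse. Iterated Tikhonov regularization is
\begin{equation}
s_{n+1}=s_n+(A^TA+\lambda H^TH)^{-1}A^T(\tb-As_n),\qquad s_0=0 . \label{tik}
\end{equation}
We give $\mathcal X$ the norm $\|Hv\|$, both in (\ref{wynn}) and in the estimates
below. For $H=I$ nothing is changed. The adjoint of $A$ becomes
$A^*=(H^TH)^{-1}A^T$, and the iteration operator is $\lambda Q$, with
$Q=(A^*A+\lambda I)^{-1}$.

Each step of (\ref{tik}) solves a penalized least squares problem. In the stopping
rule we use the residual of this problem,
\begin{equation}
r_n=\bigl(\tb-As_{n+1},\ \sqrt\lambda\,(s_{n+1}-s_n)\bigr)
\in\mathcal Y\oplus\mathcal X . \label{aug}
\end{equation}
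Two $\eps$-tables are now computed, one for $s$ and one for $r$.

\begin{theorem}
Let $x$ be orthogonal to $\ker A$, and let $\|\tb-Ax\|\le\delta$. Apply Algorithm
1 to (\ref{tik}) and (\ref{aug}), with any $\lambda>0$, any $\tau>1$ and any path.
Then it stops before any breakdown, and
\[
\|x_k^{(n)}-x\|\le C_\tau\inf_{m\ge1}
\Bigl(\|(\lambda Q)^mx\|+\delta\sqrt{m/\lambda}\Bigr).
\]
For fixed $\lambda$ this bound tends to $0$ with $\delta$.

Suppose in addition that $x=(A^*A)^\mu w$, with $\mu>0$ and $\|w\|\le\rho$, and
that $\lambda\ge\eta:=(\delta/\rho)^{2/(2\mu+1)}$. Then
\[
\|x_k^{(n)}-x\|\le C\rho^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)},
\]
and (\ref{count}) holds with the numbers $\alpha_l$ of $A^*A$. The constant $C$
depends only on $\tau$ and $\mu$.
\end{theorem}

\begin{proof}
On $\mathcal Y$ put
\[
G=AA^*,\qquad T=\lambda(G+\lambda I)^{-1},\qquad B=I-T,\qquad
y=(G+\lambda I)^{-1/2}\tb .
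\]
Let $A=G^{1/2}U$ be the polar decomposition. The partial isometry $U$ is isometric
on $(\ker A)^\perp$, which contains $x$ and all $s_n$. It satisfies
$UA^*=G^{1/2}$ and $Uf(A^*A)=f(G)U$ for continuous $f$. From (\ref{tik}),
\[
\tb-As_n=T^n\tb,\qquad s_{n+1}-s_n=\lambda^{-1}A^*T^{n+1}\tb .
\]
Hence $Us_{n+1}-Us_n=B^{1/2}T^ny$, and $\|y-B^{1/2}Ux\|\le\delta/\sqrt\lambda$.
So $(Us_n)$ and $Ux$ satisfy (\ref{model}) with $\theta=1/2$ and
$\hd=\delta/\sqrt\lambda$.

The map $Jv=(T^{1/2}v,\ \lambda^{-1/2}A^*T^{1/2}v)$ is an isometry, since
$T+\lambda^{-1}GT=I$. We have $r_n=\sqrt\lambda\,JT^ny$, so the rules (\ref{stop})
and (\ref{stop2}) coincide. Finally $\|T^mUx\|=\|(\lambda Q)^mx\|$, the source
condition becomes $Ux=G^\mu Uw$, and $G$ has the same nonzero spectrum as $A^*A$.
The assertions now follow from Theorems \ref{tmain} and \ref{trate}.
\end{proof}

\begin{remark}\rm
Landweber's iteration $s_{n+1}=s_n+\omega A^*(\tb-As_n)$, with $s_0=0$ and
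$0<\omega<\|A\|^{-2}$, reduces to (\ref{model}) through the same operator $U$. One
takes $\theta=1/2$, $B=\omega AA^*$, $y=\sqrt\omega\,\tb$ and
$\hd=\sqrt\omega\,\delta$. Theorem \ref{tmain} therefore applies to it, with
$r_n=\tb-As_n$ in (\ref{stop}).
\end{remark}

\section{Conclusions}

When it is stopped by the extrapolated residual, the vector $\eps$-algorithm
regularizes. Up to a constant depending only on $\tau$, it attains the best error
bound of the iteration it accelerates. Under H\"older source conditions it does so,
on the diagonal, with a number of terms of the order known for conjugate
gradients. The shift only has to lie above a threshold.

The analysis assumes exact arithmetic and a known bound on the noise, and it does
not address rounding errors in the table. Nonsymmetric operators are covered
through (\ref{tik}), which uses the adjoint. Riley's iteration for a nonsymmetric
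$A$ with field of values in the right half-plane, which is allowed in \cite{BNR},
is not covered, since the representation of Section \ref{s3} rests on
self-adjointness.

\end{document}
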